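\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\tm}{t_{\rm mix}}
\newcommand{\mm}{\mu_{\min}}
\newcommand{\Pa}{\mathcal P}
\newcommand{\osp}{\textsc{Osp}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{\Large\bf Regret Bounds for Optimistic Sample Paths:\\ The Order of Replay Matters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\sloppy
\maketitle

\begin{abstract}
The \osp\ algorithm evaluates each policy of a Markov decision process on a sample path assembled from stored observations. We ask whether its regret depends on the order in which these observations are replayed, and show that it does. With the recorded order, which \osp\ uses, the worst-case regret over long horizons $T$ is $\tilde\Theta(S\sqrt{\tm AT})$ in ergodic processes with $S$ states, $A$ actions, and mixing time $\tm$. This refutes the bound of $\tilde O(\sqrt{\tm SAT})$ stated for the algorithm. If each list of observations is first cut at a suitable position, like a deck of cards, the otherwise unchanged algorithm does attain that rate.
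\end{abstract}

\section{Introduction}

Worst-case regret bounds for average reward Markov decision processes (MDPs) go back to \cite{ucrl}, where an upper bound of $\tilde O(DS\sqrt{AT})$ and a lower bound of $\Omega(\sqrt{DSAT})$ were shown for MDPs with $S$ states, $A$ actions, and diameter $D$. Model-based methods have since closed this gap. The algorithms of \cite{zj,bz,zzc} have regret $\tilde O(\sqrt{HSAT})$ for large $T$, where $H$ is the span of the optimal bias. If all policies mix within $\tm$ steps, then $H\le 2\tm$.

An earlier and much simpler approach is the Optimistic Sample Path algorithm (\osp) of Ortner \cite{osp}. It treats policies as arms of a bandit, and estimates the average reward of a policy by chaining stored observations into a path until no suitable observation is left. Theorem~1 of \cite{osp} states a regret bound of $\tilde O(\sqrt{\tm SAT})$, which is quoted in later work such as \cite{wei}. Similar replay schemes are used for offline evaluation \cite{mandel} and for sample complexity bounds in the episodic setting \cite{wdyk}.

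When several stored observations could continue a path, \osp\ takes the oldest one. It is remarked in \cite{osp} that other choices would be possible, but we know of no work on whether the choice affects the regret. This is the question of the present note.

We show that with the recorded order the worst-case regret is of order $S\sqrt{\tm AT}$ up to logarithmic factors. In particular, Theorem~1 of \cite{osp} is false. The cause is a selection effect of the kind known as the optimizer's curse \cite{curse}. A path ends as soon as one list of observations is exhausted, so it may read only a short initial part of all other lists. The best looking policy is fitted to the noise in these parts, however many further observations the lists contain. Accordingly, the lower bound does not depend on the particular form of the confidence intervals.

We then show that a different order removes the factor $\sqrt S$. It suffices to read each list cyclically from a suitable starting point. The resulting rate is already attained by the model-based algorithms above, under much weaker conditions on $T$. Our contribution is the actual regret of \osp, the lower bound for its variants, and the fact that the order of replay alone accounts for the difference between the two rates.

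\section{Setting}

The MDP has $S\ge2$ states, $A\ge2$ actions, and rewards in $[0,1]$ with means $r(s,a)$. Policies are deterministic and stationary. We call the MDP \textit{ergodic} if every policy $\pi$ induces an irreducible and aperiodic chain. We write $P_\pi$ for its transition matrix, $\mu_\pi$ for its stationary distribution, and $\rho_\pi$ for its average reward. Further, $\mm:=\min_{\pi,s}\mu_\pi(s)\le 1/S$ and $\rho^*:=\max_\pi\rho_\pi$. An algorithm that collects rewards $r_1,\dots,r_T$ has \textit{regret}
\[
R_T:=T\rho^*-\sum_{t=1}^T r_t .
\]
For a confidence parameter $\delta\in(0,1)$ we set
\[
L:=\log\tfrac{8T^2}{\delta},\qquad n_0:=\Big\lceil\sqrt{\tfrac{T}{SA}}\,\Big\rceil .
\]
The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Preliminaries on Markov Chains}

\subsection{Mixing Times and Bias}
The \textit{mixing time} $\tm$ is the least $n$ such that $P_\pi^n(s,\cdot)$ is within total variation distance $\frac14$ of $\mu_\pi$ for all $\pi$ and $s$. Any two rows of $P_\pi^n$ then have distance at most $2^{-\lfloor n/\tm\rfloor}$ (Chapter~4 of \cite{levin}). Summing over $n$ shows that for $f$ with values in $[0,1]$ the Poisson equation
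\begin{equation}\label{eq:poisson}
h-P_\pi h=f-\mu_\pi^\top f
\end{equation}
has a solution with values in $[0,2\tm]$. Solutions are unique up to additive constants. For $f(s)=r(s,\pi(s))$ we denote such a solution by $h_\pi$. There is an optimal policy $\pi^*$ such that $h^*:=h_{\pi^*}$ satisfies
\begin{equation}\label{eq:gap}
\Gamma(s,a):=\rho^*+h^*(s)-r(s,a)-\sum_{s'}p(s'|s,a)h^*(s')\ \ge\ 0
\end{equation}
for all $s,a$, where $p$ denotes the transition probabilities (Chapter~8 of \cite{puterman}).

\subsection{Concentration}
We use Corollary~2.10 and Remark~2.11 of \cite{paulin} in the following form. If $s_1,\dots,s_n$ is a trajectory of a policy from any initial state and $f$ has values in $[0,1]$, then $\frac1n\sum_i f(s_i)$ differs from its expectation by more than $\sqrt{9\tm x/(2n)}$ with probability at most $2e^{-x}$.

\begin{lemma}\label{lem:conc}
Let $\pi$ be run for $n$ steps from any state, and let $x\ge1$. With probability at least $1-11e^{-x}$, the average of the rewards is within $\sqrt{8\tm x/n}$ of $\rho_\pi$. The same holds for the frequency of a given state $s$ and $\mu_\pi(s)$.
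\end{lemma}
\begin{proof}
We may assume $n>8\tm x$. By \eqref{eq:poisson}, the expected average is within $2\tm/n$ of $\rho_\pi$. Apply the inequality above to the mean rewards and the Azuma--Hoeffding inequality to the reward noise, both with $x-1$ in place of $x$. With probability at least $1-4e^{1-x}$ the error is at most
\[
\sqrt{\tfrac{9\tm(x-1)}{2n}}+\sqrt{\tfrac{x-1}{2n}}+\tfrac{2\tm}{n}
\le\sqrt{\tfrac{8\tm(x-1)}{n}}+\tfrac{2\tm}{n}\le\sqrt{\tfrac{8\tm x}{n}},
\]
where we used $\sqrt x-\sqrt{x-1}\ge 1/(2\sqrt x)$. Frequencies correspond to indicator rewards.
\end{proof}

\subsection{Stacks}
We use the standard representation of an MDP by stacks (called tapes in \cite{madhow}). Each pair $(s,a)$ has its own infinite i.i.d.\ sequence of rewards and successor states, and the $i$-th visit to the pair reveals the $i$-th entry. The \textit{replay} of $\pi$ from $s$ starts in $s$ and, whenever it is in a state $s'$, reads the first entry of the stack of $(s',\pi(s'))$ that it has not yet read. For fixed $\pi$ and $s$ this is a trajectory of $\pi$, so Lemma~\ref{lem:conc} applies to its first $n$ steps.

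\section{Algorithm}

We first recall \osp. A \textit{path} for $\pi$ is a sequence of stored observations $(s_i,\pi(s_i),r_i,s_{i+1})$, $i=1,\dots,n$, none of which is used twice. It is \textit{non-extendible} if it contains all stored observations of its \textit{final pair} $(s_{n+1},\pi(s_{n+1}))$. Visits of a path are counted over $s_1,\dots,s_n$.

At the start of phase $k$, at time $t$, \osp\ constructs a non-extendible path $\Pa_\pi$ for every policy. All paths begin in a common state, which may be chosen arbitrarily. With $\hat\rho_\pi$ the average reward on $\Pa_\pi$, it selects a policy $\pi_k$ that maximizes the \textit{index}
\begin{equation}\label{eq:index}
\tilde\rho_\pi:=\hat\rho_\pi+\sqrt{\frac{8\tm\log\frac{8tT}{\delta}}{|\Pa_\pi|}},
\end{equation}
where empty paths have infinite index. Writing $n_{<k}:=|\Pa_{\pi_k}|$, it plays $\pi_k$ for $\max\{n_{<k},n_0\}$ steps. We denote the actual length of the phase by $n_k$, and call the phase \textit{complete} unless it is cut short at time $T$. The \textit{count} $N_k(s,a)$ is the number of observations of $(s,a)$ before phase $k$. A pair with count zero is \textit{untried}.

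In \cite{osp} a path is always continued with the oldest unused observation. We call this the \textit{recorded order}. The path $\Pa_\pi$ is then an initial segment of the replay of $\pi$.

Our lower bound also covers other ways of selecting $\pi_k$. A \textit{monotone variant} of \osp\ uses the recorded order and the same phase lengths, but may select $\pi_k$ by any rule with the following two properties.
\begin{itemize}
\item[(i)] While there is an untried pair, the selected policy uses one.
\item[(ii)] Afterwards, no policy is selected if another one has a path that is at most as long and has a strictly larger average reward.
\end{itemize}
Any index that is strictly increasing in $\hat\rho_\pi$ and nonincreasing in $|\Pa_\pi|$ satisfies (ii), and \eqref{eq:index} is an example.

The alternative order is given as Algorithm~\ref{alg}. Fix $\pi$ and abbreviate $N(s):=N_k(s,\pi(s))$. A \textit{cut} is a vector $\kappa$ of residues $\kappa_s\in\{0,\dots,N(s)-1\}$. It defines the non-extendible path $\Pa(\kappa)$ that reads the observations of each pair $(s,\pi(s))$ in the order $\kappa_s+1,\dots,N(s),1,\dots,\kappa_s$. Let $\hat\rho(\kappa)$ be the average reward on this path. The recorded order is $\kappa=0$.

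\begin{algorithm}[ht]
\caption{Path Construction by Cutting}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} stored observations, policy $\pi$, initial state
\STATE If $N(s)=0$ for some $s$, return the path in recorded order.
\STATE Let $\bar\rho$ be the mean of $\hat\rho(\kappa)$ over all cuts, let $\hat\mu(s)$ be the frequency of $s$ on $\Pa(0)$, and set
\[
U:=\bar\rho+14\sqrt{\tm L\textstyle\sum_s\hat\mu(s)/N(s)}.
\]
\STATE If $\hat\rho(0)\le U$, return $\Pa(0)$.
\STATE Otherwise return a path $\Pa(\kappa)$ with maximal $\hat\rho(\kappa)$ subject to $\hat\rho(\kappa)\le U$.
\end{algorithmic}
\end{algorithm}

Every observation of a pair contributes to $\bar\rho$, and the recorded order is given up only if it makes $\pi$ look much better than $\bar\rho$. As \osp\ enumerates all policies anyway, we make no attempt to compute the cut efficiently.

\section{Regret Analysis}

Theorem~1 of \cite{osp} asserts that with the recorded order $R_T\le4L\sqrt{\tm SAT}$ holds with probability at least $1-\delta$ whenever
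\begin{equation}\label{eq:H}
T\ \ge\ S^3A\big(152\,\tm L/\mm^2\big)^2 .
\end{equation}
Our first two theorems determine the actual regret under this condition.

\begin{theorem}\label{thm:upper}
In an ergodic MDP for which \eqref{eq:H} holds, \osp\ with the recorded order satisfies $R_T\le18\,LS\sqrt{\tm AT}$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\theta\ge16\lceil\log_AS\rceil$ be an integer, and let $S\ge C_0L^2$ and $T\ge10^8S^7A\theta^6L^2$. Then there is an ergodic MDP with $S$ states, $A$ actions, deterministic rewards, and $\theta/2\le\tm\le4\theta$, for which \eqref{eq:H} holds and on which \osp\ with the recorded order has regret
\[
R_T\ \ge\ \frac{c_0}{L}\,S\sqrt{\tm AT}
\]
with probability at least $1-\delta$. The same holds for every monotone variant.
\end{theorem}

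For example, take $\delta=\frac14$, $A=2$, $\theta=16\lceil\log_2S\rceil$, and $T=S^8$. For large $S$ all conditions hold, and the regret exceeds the bound of \cite{osp} by a factor of order at least $\sqrt S/\log^2S$. The proof in \cite{osp} applies a deviation bound for a fixed policy conditionally on the selection of that policy (Lemma~5 there), and then treats $\hat\rho_{\pi_k}$ as the reward collected in phase $k$. These steps fail for a policy that was selected because its estimate is large.

The third theorem shows that the stated rate can be recovered without changing the index or the phases.

\begin{theorem}\label{thm:cut}
In an ergodic MDP, \osp\ with the paths of Algorithm~\ref{alg} satisfies
\[
R_T\ \le\ 110\,L\sqrt{\tm SAT}
\]
with probability at least $1-\delta$, provided that $T\ge SA\,(12\,S\,\tm L/\mm)^{16}$.
\end{theorem}

The last condition implies \eqref{eq:H}, and we have not optimized it. The MDPs of Theorem~\ref{thm:lower} have $\mm\ge1/(4S\theta)$. Hence the two orders are separated on one and the same MDP at a horizon polynomial in $S$, $A$, and $\tm$. Section~\ref{sec:short} shows that Theorem~\ref{thm:upper} does not hold without a condition on $T$.

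\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection{A good event}
Let $\mathcal E$ be the event that the following hold.
\begin{itemize}
\item[(E1)] For all $s$ and $n\le T$, the average reward in the first $n$ steps of the replay of $\pi^*$ from $s$ is at least $\rho^*-\sqrt{8\tm\log(8n_0T/\delta)/n}$.
\item[(E2)] For all $\pi$, $s$, and $n\le T$, the average reward and all state frequencies in the first $n$ steps of the replay of $\pi$ from $s$ are within $\sqrt{12\tm SL/n}$ of their stationary values.
\item[(E3)] In every phase $k$, the collected average reward and all state frequencies are within $4\sqrt{\tm L/n_k}$ of their stationary values under $\pi_k$.
\end{itemize}
Condition \eqref{eq:H} gives $n_0\ge152S\tm L/\mm^2$. Apply Lemma~\ref{lem:conc} with $x=\log(8n_0T/\delta)$, $x=\frac32SL$, and $x=2L$, respectively. For (E2) note that $A^S\le e^{SL/2}$, and for (E3) condition on the history before the phase. Union bounds show that each statement fails with probability at most $\delta/100$.

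On $\mathcal E$, the deviations in (E2) and (E3) are at most $\mm/2$ for lengths of at least $n_0$. This has the following consequences.
\begin{itemize}
\item[(F1)] A complete phase, or an initial segment of a replay, with policy $\pi$ and length $n\in[n_0,T]$ visits each state $s$ between $\frac12n\mu_\pi(s)$ and $\frac32n\mu_\pi(s)$ times.
\item[(F2)] Each count $N_k(s,a)$ is zero or at least $n_0\mm/2$.
\item[(F3)] If $\pi$ uses an untried pair, its path in recorded order is shorter than~$n_0$.
\end{itemize}
Further, all paths are empty in the first phase, and $t>n_0$ in later phases. So (E1) implies:
\begin{itemize}
\item[(F4)] In every phase, the path of $\pi^*$ in recorded order has index at least $\rho^*$.
\end{itemize}
None of this depends on how the policies are selected.

\subsubsection{Counting the phases}
The next argument follows Lemma~6 of \cite{osp}.

\begin{lemma}\label{lem:phases}
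On $\mathcal E$, with the recorded order and any selection rule, the number of phases is $K\le2SAL$.
\end{lemma}
\begin{proof}
Consider a complete phase $k$, and let $(z,a)$ be the final pair of $\Pa_{\pi_k}$. The path contains all observations of this pair and is at most $n_k$ steps long. Thus by (F1)
\begin{equation}\label{eq:final}
N_k(z,a)\le\tfrac32n_k\mu_{\pi_k}(z).
\end{equation}
The phase adds at least $\frac12n_k\mu_{\pi_k}(z)$ observations, so $N_{k+1}(z,a)\ge\max\{1,\frac43N_k(z,a)\}$. Hence $K\le1+SA(1+\log_{4/3}T)\le4SA\log T\le 2SAL$.
\end{proof}

\subsubsection{Summing over phases}
Assume $\mathcal E$. The phases with $n_{<k}<n_0$ contribute at most $Kn_0\le4L\sqrt{SAT}$ to the regret. In any other phase $n_k\le n_{<k}$, and (F4) and (E2) give
\[
\rho^*\le\tilde\rho_{\pi_k}\le\rho_{\pi_k}+2\sqrt{12\tm SL/n_k}.
\]
By (E3), the regret of such a phase is at most $3\sqrt{12\tm SLn_k}$. As $\sum_k\sqrt{n_k}\le\sqrt{KT}$, we obtain
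\[
R_T\le4L\sqrt{SAT}+3\sqrt{24}\,LS\sqrt{\tm AT}\le18LS\sqrt{\tm AT},
\]
which proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The constants $c,C$ in this proof do not depend on $C_0$, which is chosen sufficiently large.

\subsubsection{The MDP}
Let $m:=\lfloor S/4\rfloor$. As in the lower bound of \cite{ucrl}, we use a tree to make many pairs quickly accessible. Take a tree with root $o$, with $m$ leaves and depth at most $\lceil\log_AS\rceil$, whose inner nodes have between $2$ and $A$ children. It has fewer than $2m$ nodes. Its leaves are called \textit{doors}. We add $2m$ states called \textit{rooms}. All remaining states are further doors that do not belong to the tree. The process starts in $o$ and moves as follows.
\begin{itemize}
\item In an inner node, each action leads to a fixed child, and each child is reached by some action. At the root this move is made only with probability $\frac12$. Otherwise the next state is uniform among the states that are neither $o$ nor a room.
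\item In a door, each action leads to a uniformly random room.
\item In a room, each action leads to $o$ with probability $1/\theta$ and otherwise stays in the room.
\end{itemize}
Every policy is irreducible and aperiodic, and reaches a room from any state within $d:=\lceil\log_AS\rceil+1\le\theta/8$ steps. A cycle from $o$ to $o$ has mean length between $\theta$ and $2\theta$, contains one door, and visits any given state with probability at least $1/(2S)$. Hence $\mm\ge1/(4S\theta)$.

To bound $\tm$, couple two copies of a chain by tossing one coin per step that decides whether rooms are left. If there is no success in the first $d$ steps, both copies are then in rooms, and the next success takes both to $o$. So they fail to meet within $d+3\theta$ steps with probability at most $\frac18+e^{-3}<\frac14$, and $\tm\le4\theta$. Conversely, a chain started in a room is still there after $t<\theta/2$ steps with probability above $\frac12$, while the room has stationary probability at most $\frac14$. Hence $\tm\ge\theta/2$. The assumption on $T$ now gives \eqref{eq:H}, and also
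\begin{equation}\label{eq:n0}
n_0\ge10^4S^3\theta^3L .
\end{equation}

To define the rewards, let
\[
n^*:=\frac{T}{2SAL},\qquad \Delta:=\sqrt{\frac{12\tm SL}{n^*}},\qquad\gamma:=\theta\Delta\le\tfrac18 .
\]
Give half of the rooms $y$ the sign $\epsilon_y=1$ and the others the sign $\epsilon_y=-1$. The reward in room $y$ is $\frac12+\frac18\epsilon_y$. In a door, all actions other than action~$1$ have reward $\frac12-\gamma$. All other rewards are $\frac12$. Under any policy all rooms have the same stationary probability, so
\[
\tfrac12-\Delta\le\rho_\pi\le\rho^*=\tfrac12\qquad\mbox{for all }\pi.
\]

\subsubsection{Short paths can be made to look good}
The following lemma is the main step. Its factor $\sqrt S$ comes from choosing between two identical actions in each room.

\begin{lemma}\label{lem:overfit}
With probability at least $1-\delta/10$, the following holds in every phase $k$ before which all counts are at least $n_0\mm/2$. For each door $x$ of the tree and each action $a$ there is a policy $\pi$ with
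\[
|\Pa_\pi|\le8\theta N_k(x,a)\qquad\mbox{and}\qquad
\hat\rho_\pi\ge\tfrac12-4\Delta+c\sqrt{S/N_k(x,a)} .
\]
\end{lemma}
\begin{proof}
Fix $x$, $a$, and the initial state of the paths. Fix actions outside the rooms so that the tree leads from $o$ to $x$ and $a$ is played in $x$. Let $\Pi$ consist of the policies that use these actions and play action $1$ or $2$ in each room.

Every stay in a room ends in $o$. Hence the replays of all policies in $\Pi$ pass through the same states and differ only in the lengths of their stays. The rooms $y_1,y_2,\dots$ they visit are determined by the stacks outside the rooms, and $y_2,y_3,\dots$ are independent and uniform. The stack of a room $y$ and an action $b\in\{1,2\}$ splits into stays of independent geometric lengths with mean $\theta$. For a number $j$ of stays, let $v_y$ be the number of $i\le j$ with $y_i=y$. Let $W_{y,b}$ be the total length of the first $v_y$ stays in the stack of $(y,b)$, and put $D_y:=|W_{y,1}-W_{y,2}|$.

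We claim that with probability at least $1-\delta/10$, each of the first $T$ stays in each of these stacks has length at most $4\theta L$, and that for all $x$, $a$, all initial states, and all $j\in[S^2,T]$:
\begin{itemize}
\item[(a)] the pair $(x,a)$ is read at least $j/4$ times before the $j$-th stay, and $v_y\ge j/S$ for all $y$;
\item[(b)] $|W_{y,b}-\theta v_y|\le C\theta\sqrt{v_yL}\le\theta v_y/2$ for all $y$ and $b$;
\item[(c)] $|\sum_y\epsilon_yW_{y,b}|\le C\theta\sqrt{jL}$ for $b=1,2$;
\item[(d)] $\sum_yD_y\ge c\,\theta\sqrt{Sj}$.
\end{itemize}
A single stay exceeds $4\theta L$ with probability at most $e^{-3L}$. Each cycle independently uses $(x,a)$ with probability at least $\frac12$, and enters $y$ with probability at least $2/S$. So by Chernoff bounds each inequality in (a) fails with probability at most $e^{-cS}$. Statements (b) and (c) follow from Bernstein's inequality for subexponential variables, each with error probability at most $e^{-3L}$. For (b) we condition on a room sequence with all $v_y\ge j/S\ge S$. The sum in (c) consists of $j$ independent signed stays, all but the first of which are symmetric. For (d) we condition in the same way. Then the $D_y$ are independent with $\mathbb E D_y^2\ge\theta^2v_y$ and $\mathbb ED_y^4\le C\theta^4v_y^2$. By the Paley--Zygmund inequality, $D_y\ge\frac12\theta\sqrt{j/S}$ with probability at least $c$, and a Chernoff bound gives (d) except with probability $e^{-cS}$. Finally, $e^{-cS}\le e^{-3L}$ for large $C_0$, and there are at most $T^2$ inequalities in total. This proves the claim.

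Now consider a phase as in the lemma. Let $j$ be the smallest number of completed stays on the path of a policy in $\Pi$. Let $\pi_0$ attain this minimum, and let $z$ be the last state of its path. This path exhausts the observations of a pair, so by \eqref{eq:n0} it has length at least $n_0\mm/2\ge1000S^2\theta L$. Its length is also at most $(j+1)(d+4\theta L)$. Therefore $S^2\le j\le T$, and (a) gives $j\le4N_k(x,a)$.

Let $\pi\in\Pi$ agree with $\pi_0$ in $z$, and play in each room $y\ne z$ an action $b$ that maximizes $\epsilon_yW_{y,b}$. By minimality of $j$, the path of $\pi$ completes $j$ stays. It cannot complete one more. Indeed, the number of observations in $z$ needed for this is the same for $\pi$ as for $\pi_0$, and that many are not available. So by (b),
\[
\tfrac12\theta j\le|\Pa_\pi|\le\tfrac32\theta j+(j+1)d+4\theta L\le2\theta j .
\]
We have $\max_b\epsilon_yW_{y,b}=\frac12\epsilon_y(W_{y,1}+W_{y,2})+\frac12D_y$. If $z$ is a room, its prescribed action loses at most $D_z\le C\theta\sqrt{jL}$ against this maximum, and the unfinished stay has length at most $4\theta L$. The path contains at most $j+1$ doors. Hence by (c) and (d),
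\[
|\Pa_\pi|\,(\hat\rho_\pi-\tfrac12)\ \ge\ \tfrac1{16}\sum_yD_y-C\theta\sqrt{jL}-\gamma(j+1)\ \ge\ c\,\theta\sqrt{Sj}-2\gamma j .
\]
Dividing by $|\Pa_\pi|$ gives $\hat\rho_\pi\ge\frac12+c\sqrt{S/j}-4\Delta$. Both claims follow from $j\le4N_k(x,a)$.
\end{proof}

\subsubsection{A phase with a long path}
Assume $\mathcal E$ and the event of Lemma~\ref{lem:overfit}. By Lemma~\ref{lem:phases} there is a phase $k$ with $n_k\ge n^*$, which we now fix. By \eqref{eq:n0} we have $n^*\ge n_0^2/(8L)>108Sn_0$. Thus $n_{<k}\ge n^*$, and (E2) yields
\begin{equation}\label{eq:long}
\hat\rho_{\pi_k}\le\tfrac12+\Delta\qquad\mbox{and}\qquad\tilde\rho_{\pi_k}\le\tfrac12+2\Delta .
\end{equation}

We show that no pair is untried before phase $k$. For a monotone variant this follows from property (i) and (F3). For \osp, consider the $A$ policies that play the same action in every state. All rewards lie in an interval of length $\frac14$. So by rescaling and Lemma~\ref{lem:conc} with $x=2L$, with probability at least $1-\delta/10$ all these policies satisfy $\hat\rho_\pi\ge\rho_\pi-\sqrt{\tm L/|\Pa_\pi|}$ whenever their path is nonempty. The bonus in \eqref{eq:index} is at least $2\sqrt{\tm L/|\Pa_\pi|}$. If some pair were untried, one of these policies would have a path shorter than $n_0$ by (F3). Its index would be at least
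\[
\tfrac12-\Delta+\sqrt{\tm L/n_0}\ >\ \tfrac12+2\Delta ,
\]
since $n^*>108Sn_0$. This contradicts \eqref{eq:long}.

\subsubsection{Collecting the losses}
By (F2), Lemma~\ref{lem:overfit} applies in phase $k$. Let $x$ be a door of the tree and $a\ne1$. By property (ii), the policy given by the lemma has a longer path than $\pi_k$ or an average of at most $\hat\rho_{\pi_k}$. In view of \eqref{eq:long}, this means that
\[
8\theta N_k(x,a)\ge n^*\qquad\mbox{or}\qquad c\sqrt{S/N_k(x,a)}\le5\Delta .
\]
In either case $N_k(x,a)\ge c\,n^*/(\theta L)$. There are $m(A-1)\ge SA/16$ such pairs, and each visit loses $\gamma$. So the doors contribute at least
\[
c\,\gamma\,SA\,\frac{n^*}{\theta L}\ \ge\ \frac{c\,\Delta T}{L^2}\ \ge\ \frac cL\,S\sqrt{\tm AT}
\]
to the regret.

The only other contribution is $-\frac18$ times the signed time spent in rooms. Whatever actions are played, the stays of the actual process have independent fair signs and independent geometric lengths. Let $J:=\lceil2T/\theta\rceil$, and let the process continue beyond time $T$. By Bernstein's inequality and a union bound, the following hold with probability at least $1-\delta/10$: the first $J$ stays together last longer than $T$, each lasts at most $4\theta L$, and all their signed partial sums are at most $C\theta\sqrt{JL}$ in absolute value. Hence
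\[
R_T\ \ge\ \frac cL\,S\sqrt{\tm AT}-C\sqrt{\theta TL}.
\]
As $\theta\le2\tm$ and $S\ge C_0L^2$, the second term is at most half the first. The error probabilities add up to less than $\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:cut}}

Put $B:=5S\tm\sqrt L$ and $Q:=3B\sqrt S/\mm$. Since $S\le1/\mm$, the condition on $T$ gives $n_0\mm/2\ge16Q^6$. So by (F2) all nonzero counts are at least $16Q^6$.

For an observation $(s,a,r,s')$ let $\xi^*$ be $r+h^*(s')$ minus its expectation given $(s,a)$, and let $\sigma^2(s,a)$ be its variance. Note that $|\xi^*|\le3\tm$. Besides $\mathcal E$ we assume the following two events. By the inequalities of Hoeffding and Bernstein and union bounds, each fails with probability at most $\delta/100$.
\begin{itemize}
\item[(E4)] In each stack and each interval $I\subseteq\{1,\dots,T\}$ of positions, the sum of the rewards and the number of transitions to any given state are within $\sqrt{3L|I|/2}$ of their expectations.
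\item[(E5)] For each pair $(s,a)$ and each $N\le T$, the average of $\xi^*$ over the first $N$ entries is at most $2\sigma(s,a)\sqrt{L/N}+4\tm L/N$ in absolute value.
\end{itemize}
A cyclic interval of stored observations is a union of two intervals. Hence (E4) holds for it with the bound $2\sqrt{L|I|}$.

In the next two lemmas we fix a phase and a policy $\pi$ without untried pairs, and write $\mu:=\mu_\pi$ and
\[
\bar n:=\min_s\frac{N(s)}{\mu(s)}\ge16Q^6,\qquad V:=\sum_s\frac{\mu(s)}{N(s)}\ge\frac1{\bar n}.
\]
For an observation of $(s,\pi(s))$ let $\xi:=r+h_\pi(s')-h_\pi(s)-\rho_\pi$, which has mean zero by \eqref{eq:poisson}. Let $\bar\xi(s)$ and $\bar\xi^*(s)$ be the averages of $\xi$ and $\xi^*$ over all $N(s)$ observations.

\subsubsection{The effect of a cut}
Two cuts are \textit{neighbors} if they differ in a single coordinate $s$, and there by $\pm1$ modulo $N(s)$.

\begin{lemma}\label{lem:cuts}
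\textup{(a)} The length $n$ of any path $\Pa(\kappa)$ lies between $\frac45\bar n$ and $\frac43\bar n$, and the path visits each state $s$ between $\frac34n\mu(s)$ and $\frac54n\mu(s)$ times.\\
\textup{(b)} Neighbors $\kappa,\kappa'$ satisfy $|\hat\rho(\kappa)-\hat\rho(\kappa')|\le3/\sqrt{\bar n}$.\\
\textup{(c)} $|\bar\rho-\rho_\pi-\sum_s\mu(s)\bar\xi(s)|\le2/\sqrt{\bar n}$.
\end{lemma}
\begin{proof}
For $i\le N(s)$ let $X_s(\kappa_s,i)$ be the sum of $\xi$ over the $i$ observations that cyclically follow position $\kappa_s$. By (E4), the sum of $\xi$ over any cyclic interval $I$ is at most $(2+4S\tm)\sqrt{L|I|}\le B\sqrt{|I|}$ in absolute value. Let $\nu(s)$ be the number of visits of $\Pa(\kappa)$ to $s$. The terms $h_\pi$ telescope along the path, so
\begin{equation}\label{eq:tele}
\Big|\,n(\hat\rho(\kappa)-\rho_\pi)-\sum_sX_s(\kappa_s,\nu(s))\Big|\le2\tm .
\end{equation}
By the Cauchy--Schwarz inequality, $n|\hat\rho(\kappa)-\rho_\pi|\le2B\sqrt{Sn}$. The same argument with the indicator of $s$ as reward gives
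\[
|\nu(s)-n\mu(s)|\le2B\sqrt{Sn}\le\varepsilon n\mu(s),\qquad\mbox{where }\varepsilon:=\frac{2Q}{3\sqrt n}.
\]
The path exhausts the observations of its final pair, so $n\ge16Q^6$ and $\varepsilon\le\frac14$. Further, $\nu(s)\le N(s)$ for all $s$, with equality in the last state. This gives $|n-\bar n|\le\varepsilon n$ and proves (a).

Next we replace $n$ and $\nu$ by quantities that do not depend on the cut. Let $\bar\nu(s):=\lfloor\bar n\mu(s)\rfloor\le N(s)$ and
\[
F(\kappa):=\rho_\pi+\frac1{\bar n}\sum_sX_s(\kappa_s,\bar\nu(s)).
\]
We have $\sum_s|\nu(s)-\bar\nu(s)|\le2\varepsilon n+S\le3Q\sqrt{\bar n}$. So replacing $\nu$ by $\bar\nu$ in \eqref{eq:tele} changes the sum by at most
\[
B\sum_s\sqrt{|\nu(s)-\bar\nu(s)|}\le B\sqrt{3SQ}\,\bar n^{1/4}\le Q^{3/2}\bar n^{1/4}.
\]
Replacing the factor $n$ by $\bar n$ changes the first term by at most $2\varepsilon B\sqrt{Sn}\le Q^2/2$. As $2\tm\le Q^2/2$ and $\bar n\ge16Q^6$,
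\begin{equation}\label{eq:lin}
|\hat\rho(\kappa)-F(\kappa)|\le\frac{Q^{3/2}\bar n^{1/4}+Q^2}{\bar n}\le\frac1{\sqrt{\bar n}} .
\end{equation}
Passing to a neighbor exchanges at most one observation in $F$, which changes $F$ by at most $3\tm/\bar n\le1/\sqrt{\bar n}$. Together with \eqref{eq:lin} this gives (b). Finally, the mean of $X_s(\kappa_s,\bar\nu(s))$ over $\kappa_s$ is $\bar\nu(s)\bar\xi(s)$. So the mean of $F$ over all cuts is within $3\tm S/\bar n\le1/\sqrt{\bar n}$ of $\rho_\pi+\sum_s\mu(s)\bar\xi(s)$, and \eqref{eq:lin} gives (c).
\end{proof}

\subsubsection{The mean over all cuts is accurate}
We avoid a union bound over policies in the leading term by measuring the noise against $h^*$ and bounding its total variance. This technique is borrowed from the analysis of model-based algorithms \cite{azar,talebi}.

\begin{lemma}\label{lem:mean}
$|\bar\rho-\rho_\pi|\le9\sqrt{\tm LV}+\frac12(\rho^*-\rho_\pi)$.
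\end{lemma}
\begin{proof}
The function $g:=h^*-P_\pi h^*$ has mean zero under $\mu$, and $g\ge-1$ by \eqref{eq:gap}. So its positive part has mean at most $1$. By stationarity,
\[
\mu^\top\big(P_\pi(h^*)^2-(P_\pi h^*)^2\big)=\mu^\top\big(g\cdot(h^*+P_\pi h^*)\big)\le4\tm ,
\]
with products taken pointwise. Hence $\sum_s\mu(s)\sigma^2(s,\pi(s))\le\frac12+8\tm\le9\tm$. Using (E5), the Cauchy--Schwarz inequality, and $V\le1/(16Q^6)$, we get
\[
\sum_s\mu(s)|\bar\xi^*(s)|\le6\sqrt{\tm LV}+4\tm LV\le7\sqrt{\tm LV}.
\]
The function $h^*-h_\pi$ solves \eqref{eq:poisson} for $f(s)=\Gamma(s,\pi(s))$. This $f$ is nonnegative with mean $\rho^*-\rho_\pi$, so it is at most $(\rho^*-\rho_\pi)/\mm$. Therefore the span of $h^*-h_\pi$ is at most $2\tm(\rho^*-\rho_\pi)/\mm$, and (E4) yields
\[
|\bar\xi(s)-\bar\xi^*(s)|\le2S\sqrt{\frac L{N(s)}}\cdot\frac{2\tm(\rho^*-\rho_\pi)}{\mm}\le\frac{\rho^*-\rho_\pi}2 .
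\]
The claim now follows from Lemma~\ref{lem:cuts}(c) and $1/\bar n\le V$.
\end{proof}

\subsubsection{Cutting preserves optimism}
We show that $\tilde\rho_{\pi^*}\ge\rho^*$ in every phase. If Algorithm~\ref{alg} returns the recorded order for $\pi^*$, this is (F4). Otherwise $\hat\rho(0)>U$, while some cut has an average of at most $\bar\rho\le U$. Any two cuts are connected by a sequence of neighbors. So there are neighbors with $\hat\rho(\kappa)\le U<\hat\rho(\kappa')$. By Lemmas \ref{lem:cuts} and~\ref{lem:mean}, the returned path satisfies
\[
\hat\rho_{\pi^*}\ge U-\frac3{\sqrt{\bar n}}\ge\rho^*+\Big(14\sqrt{\tfrac34}-9-3\Big)\sqrt{\tm LV}\ge\rho^* .
\]

\subsubsection{Summing over phases}
By Lemma~\ref{lem:cuts}(a), inequality \eqref{eq:final} also holds for cut paths. Hence $K\le2SAL$ as before, and the phases with $n_{<k}<n_0$ contribute at most $4L\sqrt{SAT}$ to the regret.

Let $\mathcal K$ be the set of the other phases. For $k\in\mathcal K$ the policy $\pi_k$ has no untried pair by (F3). Let $V_k$ be its value of $V$. Its path has an average of at most $U$ and a length of at least $\frac45\bar n$. Optimism and Lemma~\ref{lem:mean} give
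\[
\rho^*\le\tilde\rho_{\pi_k}\le\rho_{\pi_k}+\tfrac12(\rho^*-\rho_{\pi_k})+\Big(9+14\sqrt{\tfrac54}+\sqrt{10}\Big)\sqrt{\tm LV_k},
\]
so $\rho^*-\rho_{\pi_k}\le56\sqrt{\tm LV_k}$.

Since $n_k\le\frac43\bar n$, each ratio $q_s:=n_k\mu_{\pi_k}(s)/N_k(s,\pi_k(s))$ is at most $\frac43$. By (F1), a complete phase increases the logarithm of the count of $(s,\pi_k(s))$ by at least $\log(1+q_s/2)\ge q_s/4$. As $n_kV_k=\sum_sq_s$ and at most one phase is incomplete,
\[
\sum_{k\in\mathcal K}n_kV_k\le4SA\log T+\tfrac43S\le3SAL .
\]
By (E3) and the Cauchy--Schwarz inequality we conclude that
\begin{align*}
R_T&\le4L\sqrt{SAT}+\sum_{k\in\mathcal K}\Big(4\sqrt{\tm Ln_k}+56\,n_k\sqrt{\tm LV_k}\Big)\\
&\le\big(4+4\sqrt2+56\sqrt3\big)L\sqrt{\tm SAT},
\end{align*}
which proves the theorem.\qed

\subsection{Shorter Horizons}\label{sec:short}
The recorded order can also chain together transitions that are unlikely to occur in succession. For this reason, \eqref{eq:H} cannot be replaced in Theorem~\ref{thm:upper} by any condition that is polynomial in $S$, $A$, $\tm$, and $L$ alone.

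\begin{proposition}
Fix $\delta$, let $S=A$ be even, and let $T=2^{S/2}$. There is an ergodic MDP with $\tm\le2$ on which \osp, with the recorded order and with paths starting in the current state, has regret at least $T/3$ with probability tending to $1$ as $S\to\infty$.
\end{proposition}
\begin{proof}
The states are $1,\dots,S$, and the process starts in state $1$. The pair $(1,1)$ has reward $1$. It moves to state $2$ with probability $T^{-2}$ and otherwise stays. Every other pair $(i,a)$ has reward $0$ and moves to $\min\{i+1,S\}$ or to $1$ with probability $\frac12$ each. Every pair leads to state $1$ with probability at least $\frac12$, so $\tm\le2$. Further, $\rho^*\ge1-2T^{-2}$.

With probability tending to $1$, the pair $(1,1)$ never leaves state $1$ up to time $T$, state $S$ is not reached up to time $T$, and each state $i<S$ has an action $a\neq1$ whose first stack entry leads to $i+1$. A policy using these actions always has a path shorter than $S$, and hence an index of at least $\sqrt{8(\log T)/S}>1.6$. So every selected policy has a bonus above $0.6$ and thus a path shorter than $45L$. For large $S$ we have $n_0>45L+S$, so that all complete phases have length $n_0$.

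A complete phase with $\pi_k(1)=1$ reaches state $1$ within $S$ steps and stays there. In the next phase, every policy with $\pi(1)=1$ has a path of length at least $n_0-S>45L$ and is not selected. So no two consecutive phases both collect reward, and the total reward is at most $T/2+n_0$.
\end{proof}

\section{Discussion and Conclusion}
Replaying observations in the recorded order gives each fixed policy a true trajectory, however the data were collected. We have seen that this does not suffice for comparing exponentially many policies, and that the resulting loss in the worst-case regret is a factor $\sqrt S$ up to logarithms. Algorithm~\ref{alg} avoids this loss by choosing the order with knowledge of the outcomes, so its paths are in general no longer samples of the policy.

We do not know whether some order that ignores the outcomes attains the rate $\sqrt{\tm SAT}$. Theorem~\ref{thm:lower} covers neither the reversed order nor the random order used in \cite{mandel}. It also remains open whether a suitable path construction allows \osp\ to attain this rate without any condition involving $\mm$.

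\end{document}
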